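\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\wv}{\boldsymbol{w}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\gv}{\boldsymbol{g}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\xh}{\widehat{\boldsymbol{x}}}
\newcommand{\xt}{\widetilde{\boldsymbol{x}}}
\newcommand{\xc}{\check{\boldsymbol{x}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HS}{\mathsf{HS}}
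\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Multilook Coherent Imaging: Optimal Sensing Matrices and a Square-Root Law in the Number of Looks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multilook coherent imaging, an image with $n$ pixels is observed through one $m\times n$ sensing matrix under $L$ independent realizations of speckle. For a Gaussian matrix and a Deep Image Prior with $k$ parameters, Chen, Jana, Metzler, Maleki and Jalali bounded the mean squared error (MSE) of the maximum likelihood estimator by a multiple of $nk\log n/(m^2L)+\sqrt{k\log n}/m$. Later work identified the first term as the minimax rate for Gaussian matrices. We show that its factor $n$ can be avoided. If a single random mask blocks all but about $m\sqrt L$ pixels, the same estimator, with the same numbers of sensors and looks, has MSE $O(k\log(nL)/(m\sqrt L))$. This improves on the Gaussian rate by a factor of order $n/(m\sqrt L)$.

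We also prove a lower bound that holds for every sensing matrix. For $3\le k\le m\sqrt L\le n$ and $m^2$ larger than $k$ by a logarithmic factor, we find that the minimax risk over all matrices and estimators is of exact order $\rho\log(3/\rho)$, where $\rho=k/(m\sqrt L)$. The results cover complex measurements and additive noise, and the likelihood guarantee extends to deterministic Fourier apertures behind a random mask.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}
A multilook coherent imaging system records
\begin{equation}\label{eq:model}
\yv_\ell=AX_o\wv_\ell+\zv_\ell,\qquad \ell=1,\dots,L.
\end{equation}
The unknown image $\xv_o\in\RR^n$ has positive entries, and $X_o=\diag(\xv_o)$. The known matrix $A\in\FF^{m\times n}$, with $\FF\in\{\RR,\mathbb C\}$ and $2\le m\le n$, is shared by all looks. The speckle vectors $\wv_\ell\in\FF^n$ and the noise vectors $\zv_\ell\in\FF^m$ are centered Gaussian, circularly symmetric if $\FF=\mathbb C$, with covariances $I_n$ and $\sigma_z^2I_m$. They are independent of each other and of $A$.

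Write
\[
\Sigma(\xv)=AX^2A^*+\sigma_z^2I_m,\qquad \Sigma_o=\Sigma(\xv_o),\qquad S=\frac1L\sum_{\ell=1}^L\yv_\ell\yv_\ell^*.
\]
The maximum likelihood estimator (MLE) over a class of images $\Cc$ is
\begin{equation}\label{eq:mle}
\xh\in\argmin_{\xv\in\Cc}f(\xv),\qquad f(\xv)=\log\det\Sigma(\xv)+\Tr(\Sigma(\xv)^{-1}S).
\end{equation}
If $\sigma_z=0$ and $A$ does not have full row rank, determinants and inverses are taken on the range of $A$, which then contains all the data.

Chen, Jana, Metzler, Maleki and Jalali \cite[Theorem III.1]{source} analyzed \eqref{eq:mle} when $\Cc$ is generated by a Deep Image Prior (DIP) with $k$ parameters. For real measurements, $\sigma_z=0$, and an iid Gaussian $A$ with $m/n$ bounded away from one, they proved that with high probability
\begin{equation}\label{eq:old}
\frac1n\|\xh-\xv_o\|_2^2\le C\left(\frac{nk\log n}{m^2L}+\frac{\sqrt{k\log n}}{m}\right).
\end{equation}
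The first term cannot be improved for Gaussian matrices \cite{xing}. It is small only when $m\sqrt L$ exceeds $\sqrt{nk\log n}$, so the acquisition cost grows polynomially with the resolution even if the complexity of the image stays fixed. This raises two questions. Is that growth unavoidable under speckle? If it is not, what is the smallest error that any sensing matrix can deliver?

\subsection{Contributions}
\subsubsection{A faster rate for the MLE}
We extend \eqref{eq:old} to Gaussian matrices in which only about $s$ randomly chosen columns are kept. The setting of \cite{source} is the case $s=n$. When $m\sqrt L<n$, the choice $s=m\sqrt L$ gives the bound $Ck\log(nL)/(m\sqrt L)$.

\subsubsection{The optimal rate over all sensing matrices}
We construct one DIP class that is hard for every matrix. Together with an upper bound for a least squares estimator, this determines the minimax risk up to constants, including its logarithmic factor, in the range stated in the abstract. In that range the order of the risk does not depend on $n$.

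\subsubsection{Fourier apertures}
We prove a guarantee for every deterministic partial Fourier matrix behind a random mask. For apertures of low redundancy, it has the same order as the masked Gaussian guarantee.

\subsection{Notations}
We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $M^*$ for the conjugate transpose. The matrix $\Pi(M)$ is $M$ with its diagonal set to zero. Squares of vectors are entrywise. The capital letters $X$ and $D$ denote $\diag(\xv)$ and $\diag(\dv)$, also when they carry accents or subscripts. The positive constants $c,C,C_0,\dots$ depend only on the pixel bounds $x_{\min},x_{\max}$ introduced below, and $c,C$ may change from line to line.

\subsection{Organization of the paper}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:main} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. The appendix proves the technical lemmas.

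\section{Related Work}\label{sec:related}
Zhou, Jalali and Maleki \cite{zhou} proved that structured images can be recovered from one undersampled speckled look, and \cite{source} obtained the multilook bound \eqref{eq:old}. Xing, Jana and Maleki \cite{xing} added sensor noise and treated classes with polynomial covering numbers. For Gaussian matrices with $m\le n$, and under growth conditions on the parameters, they proved a minimax lower bound of order
\begin{equation}\label{eq:sota}
\frac{(n+\sigma_z^2)^2\,k\log n}{n\,m^2L}.
\end{equation}
Their upper bound for a shared matrix has an additional term that does not decay with $L$, as does the bound of \cite{liu} for complex measurements with turbulence. The strongest guarantee we know is due to Chen, Yang, Liu, Jalali and Maleki \cite[Theorem 2.16]{precond}. They attain \eqref{eq:sota} with no additional term, by preconditioned projected gradient descent, when $Ck\log(en)\le m\le cn$ and $L$ is at most polynomial in $n$. Their analysis also covers matrices that satisfy certain deterministic isometry conditions, at the same rate. These papers do not optimize over the matrix, and \cite{xing} names Fourier-type operators as an open direction.

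Several ideas that we use come from other problems. In linear compressed sensing, noise that precedes the matrix is amplified by the factor $n/m$ \cite{folding}. Our mask limits the analogous effect for speckle. Random masks are standard in phase retrieval \cite{cdp}, and apertures with few repeated differences are classical in covariance sensing \cite{romero}. Restricted isometry properties of the map $\dv\mapsto ADA^*$ on sparse vectors are studied in \cite{fengler}. Cand\`es and Davenport \cite{cd} obtained lower bounds for all matrices in sparse regression by averaging over columns, and Liu and Scarlett \cite{ls} obtained lower bounds by placing hard families inside generative models. Our lower bound uses both ideas.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Model, assumptions and their justifications}
Fix $0<x_{\min}<x_{\max}$. We use the DIP hypothesis of \cite{source}, with the input of the network fixed and omitted from the notation.

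\begin{assumption}[DIP hypothesis]\label{as:dip}
The class $\Cc\subset[x_{\min},x_{\max}]^n$ is nonempty and closed. There is a map $g:\RR^k\to\RR^n$, $1$-Lipschitz for the Euclidean norms, such that $g(\boldsymbol 0)=\boldsymbol 0$ and
\[
\Cc\subset\big\{g(\boldsymbol\theta):\|\boldsymbol\theta\|_\infty\le x_{\max}\sqrt{n/k}\big\}.
\]
\end{assumption}

For $0<\varepsilon\le1$, split the parameter cube into $\lceil2/\varepsilon\rceil^k$ equal subcubes. Whenever the image of a subcube meets $\Cc$, select one point of the intersection. This gives a set $\Cc_\varepsilon\subset\Cc$ with
\begin{equation}\label{eq:net}
|\Cc_\varepsilon|\le(3/\varepsilon)^k,\qquad
\min_{\xv'\in\Cc_\varepsilon}\|\xv-\xv'\|_2\le\varepsilon x_{\max}\sqrt n\quad\text{for all }\xv\in\Cc.
\end{equation}

\begin{assumption}[Masked Gaussian matrix]\label{as:mask}
For a real number $s\in[m,n]$, we have $A=G\diag(\xi_1,\dots,\xi_n)$. Here $G\in\RR^{m\times n}$ has iid $\mathcal N(0,1)$ entries, and the $\xi_i$ are iid Bernoulli$(s/n)$ variables independent of $G$.
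\end{assumption}

The mask is drawn once and is used in every look. Pixels with $\xi_i=0$ are never illuminated, but the error is measured on all $n$ pixels. The remaining columns are not rescaled, so no additional power is used. As in \cite{source}, the image and the class are fixed before $A$ is drawn.

\subsection{Main theorem and its implications}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dip} and~\ref{as:mask} hold, let $\xv_o\in\Cc$, and put $H=k\log(nL)$. If $m^2\ge C_0H$, then with probability at least $1-C(e^{-cm}+e^{-H})$ the MLE satisfies
\begin{equation}\label{eq:main}
\frac1n\|\xh-\xv_o\|_2^2\le CH\left(\frac{(s+\sigma_z^2)^2}{s\,m^2L}+\eta\right),
\qquad
\eta=\begin{cases}1/s,&s<n,\\ 1/(mn),&s=n.\end{cases}
\end{equation}
If $s=n$ and $m^2\ge C_0H\log n$, one may take $\eta=0$. In particular, if $\sigma_z^2\le m\sqrt L\le n$, the choice $s=m\sqrt L$ gives
\begin{equation}\label{eq:sqrt}
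\frac1n\|\xh-\xv_o\|_2^2\le C\,\frac{k\log(nL)}{m\sqrt L}.
\end{equation}
\end{theorem}

\begin{remark}
The two terms in \eqref{eq:main} pull in opposite directions. Each illuminated pixel adds speckle to every sensor, which costs $s/(m^2L)$. The dark pixels must be inferred from the prior, which costs $1/s$. The two costs balance at $s=m\sqrt L$.
\end{remark}

\begin{remark}
In the range of \eqref{eq:sqrt} we have $\log(nL)\le3\log n$, so \eqref{eq:sqrt} is smaller than \eqref{eq:sota} by a factor of order $n/(m\sqrt L)$. For bounded $L$, the number of sensors needed for a small error falls from order $\sqrt{nk\log n}$ to order $k\log n$. For example, with $m=n^{1/2}$, $k=n^{1/4}$ and bounded $L$, the bounds \eqref{eq:old} and \eqref{eq:sota} are vacuous, while \eqref{eq:sqrt} is $O(n^{-1/4}\log n)$. The proof uses $\Cc$ only through a net. It therefore also applies to the classes of \cite{xing,precond}, with constants that depend on their covering parameters.
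\end{remark}

\begin{remark}
The case $s=n$, $\sigma_z=0$ contains \eqref{eq:old}. The number of looks enters the proof only through Lemma~\ref{lem:hw}, whose bound remains valid when $L$ is replaced by a smaller number. We may therefore use $\min(L,n^2)$ in place of $L$, which gives
\[
\frac1n\|\xh-\xv_o\|_2^2\le C\left(\frac{nk\log n}{m^2L}+\frac{k\log n}{mn}\right)
\]
for all $L$ when $m^2\ge3C_0k\log n$. The last term is at most the square of the last term of \eqref{eq:old}. For smaller $m$, \eqref{eq:old} follows from the boundedness of the pixels. When $L$ is at most polynomial in $n$, the case $\eta=0$ gives \eqref{eq:sota} once $m$ is of order $\sqrt k\log n$, compared with $k\log n$ in \cite{precond}. Unlike \cite{precond}, we make no claim about computation.
\end{remark}

\subsection{Optimality over all sensing matrices}
Define
\begin{equation}\label{eq:tau}
s_*=\min(n,m\sqrt L),\qquad \tau=\frac{s_*}{m^2L}=\min\left(\frac{n}{m^2L},\frac1{m\sqrt L}\right).
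\end{equation}

\begin{theorem}\label{thm:lower}
Let $k\ge3$. There are a class $\Cc$ satisfying Assumption~\ref{as:dip} and a distribution for $\xv_o$ on $\Cc$ such that, for every $A\in\FF^{m\times n}$, every $\sigma_z\ge0$ and every estimator $\bar\xv$,
\[
\PP\left[\frac1n\|\bar\xv-\xv_o\|_2^2\ge c\,\tau\min\Big\{s_*,\;k\log\Big(e+\frac1{k\tau}\Big)\Big\}\right]\ge\frac1{128}.
\]
\end{theorem}

By conditioning, the theorem also covers every random matrix independent of $\xv_o$, including matrices designed with knowledge of $\Cc$. When $k\le n\le m\sqrt L$, it shows that no matrix improves on the order $nk/(m^2L)$. Thus the optimal dependence on the number of looks changes from $L^{-1/2}$ to $L^{-1}$, up to logarithms, at $L=(n/m)^2$.

To match the logarithm in Theorem~\ref{thm:lower}, we fit the off-diagonal entries of the sample covariance over a net:
\begin{equation}\label{eq:ls}
\xc\in\argmin_{\xv\in\Cc_\varepsilon}\|\Pi(S-AX^2A^*)\|_{\HS}.
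\end{equation}
This estimator does not use $\sigma_z$, and its guarantee does not require $\xv_o\in\Cc$.

\begin{theorem}\label{thm:ls}
Let Assumptions~\ref{as:dip} and~\ref{as:mask} hold, let $0<\varepsilon\le1$, and put $h=k\log(3/\varepsilon)$. If $m^2\ge C_0h$, then for every $\xv_o\in[x_{\min},x_{\max}]^n$,
\[
\frac1n\E\|\xc-\xv_o\|_2^2\le C\left[\min_{\xv\in\Cc}\frac{\|\xv-\xv_o\|_2^2}{n}+\varepsilon+h\left(\frac{(s+\sigma_z^2)^2}{s\,m^2L}+\frac1s\right)\right].
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Suppose that $3\le k\le m\sqrt L\le n$ and $\sigma_z^2\le m\sqrt L$. Put $\rho=k/(m\sqrt L)$, and suppose that $m^2\ge C_0k\log(3/\rho)$. Then
\[
c\,\rho\log\frac3\rho\;\le\;\sup_{\Cc}\;\inf_{A,\,\bar\xv}\;\sup_{\xv_o\in\Cc}\frac1n\E\|\bar\xv-\xv_o\|_2^2\;\le\;C\rho\log\frac3\rho.
\]
Here $\Cc$ ranges over the classes of Assumption~\ref{as:dip}, and the infimum is over all deterministic or random matrices and all estimators.
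\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:ls} with $s=m\sqrt L$ and $\varepsilon=\rho$. Theorem~\ref{thm:lower} gives the lower bound $c\min\{1,\rho\log(e+1/\rho)\}$, which has the stated order for $0<\rho\le1$.
\end{proof}

\subsection{Fourier apertures}
Call $\Phi\in\FF^{m\times n}$ \emph{flat} if all its entries have modulus one and $\Phi\Phi^*=nI_m$. Define its redundancy by
\[
R(\Phi)=\sup_{\dv\in\RR^n\setminus\{\boldsymbol 0\}}\frac{\|\Pi(\Phi D\Phi^*)\|_{\HS}^2}{n\|\dv\|_2^2}.
\]
We always have $R(\Phi)\le m$, because $\|\Phi D\Phi^*\|_{\HS}\le\|\Phi\|_2\|D\Phi^*\|_{\HS}=\sqrt{nm}\,\|\dv\|_2$.

The main example consists of the rows of a discrete Fourier matrix, in any spatial dimension, that are indexed by a set $\Omega$ of $m$ frequencies. The $(\omega,\omega')$ entry of $\Phi D\Phi^*$ is then the Fourier coefficient of $\dv$ at $\omega-\omega'$. By Parseval's identity,
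\begin{equation}\label{eq:red}
R(\Phi)\le\max_{\gamma\ne0}\big|\{(\omega,\omega')\in\Omega^2:\omega-\omega'=\gamma\}\big|.
\end{equation}
Without a mask, the data carry no information about the frequencies of $\xv_o^2$ outside $\Omega-\Omega$. With a mask, every aperture admits a guarantee.

\begin{theorem}\label{thm:fourier}
Let Assumption~\ref{as:dip} hold, let $\xv_o\in\Cc$, and put $H=k\log(nL)$. Let $A=\Phi\diag(\xi_1,\dots,\xi_n)$, where $\Phi$ is a deterministic flat matrix, the $\xi_i$ are iid Bernoulli$(s/n)$, and $m\le s\le n/2$. With probability at least $1-me^{-s/m}-Ce^{-H}$, the MLE satisfies
\[
\frac1n\|\xh-\xv_o\|_2^2\le CH\left(\frac{(s+\sigma_z^2)^2}{s\,m^2L}+\frac1s+\frac{R(\Phi)}{m^2}\right).
\]
\end{theorem}

\begin{remark}
Take $s=m\sqrt L\le n/2$, $\sigma_z^2\le s$ and $L\ge4\log^2m$, so that $me^{-s/m}\le1/m$. Every aperture, including a low-pass one, then gives an error of at most $CH/m$. The rate \eqref{eq:sqrt} holds whenever $R(\Phi)\le Cm/\sqrt L$. If the nonzero differences in $\Omega$ are distinct, this covers $L\le m^2$. Appendix~\ref{app:aperture} shows that for every $m\le n/2$ some aperture has $R(\Phi)\le C(m^2/n+\log n)$, which covers $L\le(m/\log n)^2$.
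\end{remark}

\subsection{Key steps in the proofs}
The upper bounds have three steps.
\begin{enumerate}
\item For any $A$, the estimator recovers $AX_o^2A^*$ with squared Hilbert--Schmidt error of order $(\|A\|_2^2+\sigma_z^2)^2h/L$, where $h$ is the logarithm of the size of a net. For the MLE, this step follows \cite{zhou,source}.
\item The mask reduces $\|A\|_2^2$ from order $n$ to order $s$.
\item For the differences $\dv$ of squared images that matter, $\|\Pi(ADA^*)\|_{\HS}^2$ is at least of order $m^2s\|\dv\|_2^2/n$.
\end{enumerate}
Masking therefore reduces the squared noise by $(s/n)^2$ and the squared signal only by $s/n$. Step 3 needs a lower tail that survives a union bound over as many as $e^{cm^2}$ vectors. We obtain it from one-sided Laplace transform estimates, in place of the decoupling argument of \cite{source}.

The lower bound rests on the fact that the leverage scores of any matrix sum to at most $m$. If the pixels are divided into $m\sqrt L$ blocks, a typical block has total leverage $O(L^{-1/2})$. The information that one look carries about a block is at most a constant times the square of that leverage, so $L$ looks carry only a constant amount.

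\section{Proofs of the Upper Bounds}\label{sec:upper}

\subsection{Auxiliary lemmas}
We use three known results. The first is the Gaussian case of the Hanson--Wright inequality. In either field, diagonalizing $\widetilde M$ below reduces it to a bound for a weighted sum of independent centered $\chi^2$ variables.

\begin{lemma}[\cite{rv13}]\label{lem:hw}
Fix $A$, $\xv_o$ and a Hermitian matrix $M$, and let $\widetilde M=\Sigma_o^{1/2}M\Sigma_o^{1/2}$. For $u>0$, with probability at least $1-2e^{-u}$,
\[
|\Tr(M(S-\Sigma_o))|\le C\big(\|\widetilde M\|_{\HS}\sqrt{u/L}+\|\widetilde M\|_2\,u/L\big).
\]
\end{lemma}

\begin{lemma}[\cite{rv10}]\label{lem:sv}
Let $a\ge b$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ matrix with iid $\mathcal N(0,1)$ entries lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.1]{tropp}}]\label{lem:chernoff}
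Let $Y_i$ be independent positive semidefinite $m\times m$ matrices with $\|Y_i\|_2\le B$, and let $\mu=\|\sum_i\E Y_i\|_2$. For $t\ge1$, we have $\PP[\|\sum_iY_i\|_2\ge t\mu]\le m(e^{t-1}/t^t)^{\mu/B}$.
\end{lemma}

The next three lemmas are proved in the appendix. The first holds for every sensing matrix.

\begin{lemma}\label{lem:lik}
Let Assumption~\ref{as:dip} hold, and fix $A$ and $\xv_o\in\Cc$. Put $\varepsilon=1/(n^2L)$ and $h=k\log(3/\varepsilon)$, and let $\xt$ be a point of $\Cc_\varepsilon$ nearest to $\xh$. With probability at least $1-4e^{-h}$,
\[
\|A(\widetilde X^2-X_o^2)A^*\|_{\HS}^2\le C(\|A\|_2^2+\sigma_z^2)^2\,h/L.
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $G\in\RR^{m\times n}$ have iid $\mathcal N(0,1)$ entries. For a nonzero $\dv\in\RR^n$, let $\mathcal B(\dv)$ be the event $\|\Pi(GDG^\top)\|_{\HS}^2\le m^2\|\dv\|_2^2/576$.
\begin{enumerate}
\item[(a)] $\PP[\mathcal B(\dv)]\le\exp\big(-cm\min\{m,\|\dv\|_2^2/\|\dv\|_\infty^2\}\big)$.
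\item[(b)] There is an event $\Ec_0$, not depending on $\dv$, such that $\PP[\Ec_0^c]\le4e^{-cm}$ and $\PP[\mathcal B(\dv)\cap\Ec_0]\le\exp(-cm^2/\log n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mask}
Let $V_1,\dots,V_n$ be unit vectors in a real Euclidean space such that $\|\sum_iu_iV_i\|^2\le\Lambda\|\uv\|_2^2$ for all $\uv\in\RR^n$. Let the $\xi_i$ be iid Bernoulli$(q)$ with $0<q\le1/2$. If $\|\dv\|_\infty\le1$, then
\[
\PP\left[\Big\|\sum_i\xi_id_iV_i\Big\|^2\le\frac{q\|\dv\|_2^2}{16}\right]\le\exp\left(-\frac{\|\dv\|_2^2}{32}\min\Big\{q,\frac1\Lambda\Big\}\right).
\]
\end{lemma}

\subsection{Details of the proofs}

\subsubsection{Bounding the norm of $A$}
Let $\Ec_1=\{\|A\|_2^2\le16s\}$. Under Assumption~\ref{as:mask}, the scalar Chernoff bound shows that at most $2s$ columns are kept, except with probability $e^{-s/3}$. Given such a mask, Lemma~\ref{lem:sv} with $t=\sqrt s$ gives $\|A\|_2\le\sqrt{2s}+\sqrt m+\sqrt s\le4\sqrt s$, except with probability $2e^{-s/2}$.

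For a flat matrix with columns $\boldsymbol\phi_i$, apply Lemma~\ref{lem:chernoff} to $Y_i=\xi_i\boldsymbol\phi_i\boldsymbol\phi_i^*$, with $B=m$, $\mu=s$ and $t=16$. Altogether,
\begin{equation}\label{eq:norm}
\PP[\Ec_1^c]\le3e^{-s/3}\ \text{ in the Gaussian case},\qquad \PP[\Ec_1^c]\le me^{-s/m}\ \text{ in the flat case}.
\end{equation}

\subsubsection{Lower bounding $\|\Pi(ADA^*)\|_{\HS}$}
Let $h\ge1$, and let $\mathcal D\subset\RR^n$ be a deterministic set of at most $e^h$ vectors with $\|\dv\|_\infty\le x_{\max}^2$. For a sufficiently large constant $C_1$, consider four cases:
\begin{enumerate}
\item[(i)] Assumption~\ref{as:mask} holds, $m^2\ge C_1h$, and $\eta=1/s$.
\item[(ii)] Assumption~\ref{as:mask} holds with $s=n$, $m^2\ge C_1h$, and $\eta=1/(mn)$.
\item[(iii)] Assumption~\ref{as:mask} holds with $s=n$, $m^2\ge C_1h\log n$, and $\eta=0$.
\item[(iv)] $A$ is as in Theorem~\ref{thm:fourier}, and $\eta=1/s+R(\Phi)/m^2$.
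\end{enumerate}
We claim that in each case
\begin{equation}\label{eq:sep}
\frac{\|\dv\|_2^2}{n}\le C\left(\frac{\|\Pi(ADA^*)\|_{\HS}^2}{m^2s}+h\eta\right)\quad\text{for all }\dv\in\mathcal D,
\end{equation}
except with probability $2e^{-h}$, to which $4e^{-cm}$ is added in case (iii).

Only vectors with $\|\dv\|_2^2>C_1x_{\max}^4nh\eta$ need to be considered. By a union bound, it suffices to show for each of them that
\begin{equation}\label{eq:single}
\|\Pi(ADA^*)\|_{\HS}^2\ge c\,m^2(s/n)\|\dv\|_2^2
\end{equation}
fails with probability at most $2e^{-2h}$. In case (iii), we intersect the failure event with $\Ec_0$.

In case (i), we have $ADA^*=GD'G^\top$ with $d_i'=\xi_id_i$. The Chernoff bound for independent variables in $[0,x_{\max}^4]$ gives
\[
\PP\left[\|\dv'\|_2^2\le\frac{s}{2n}\|\dv\|_2^2\right]\le\exp\left(-\frac{s\|\dv\|_2^2}{8nx_{\max}^4}\right)\le e^{-C_1h/8}\le e^{-2h}.
\]
Outside this event, $\|\dv'\|_2^2/\|\dv'\|_\infty^2\ge C_1h/2$. Conditionally on the mask, Lemma~\ref{lem:gauss}(a) then gives $\PP[\mathcal B(\dv')]\le e^{-2h}$, and \eqref{eq:single} follows.

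In case (ii), we have $A=G$ and $m\|\dv\|_2^2/\|\dv\|_\infty^2\ge C_1h$, so Lemma~\ref{lem:gauss}(a) applies directly. Case (iii) follows from Lemma~\ref{lem:gauss}(b).

In case (iv), let $V_i=\Pi(\boldsymbol\phi_i\boldsymbol\phi_i^*)/\sqrt{m(m-1)}$. These are unit vectors in the real Euclidean space of Hermitian matrices, and
\[
\Pi(ADA^*)=\sqrt{m(m-1)}\sum_i\xi_id_iV_i.
\]
Apply Lemma~\ref{lem:mask} to $\dv/x_{\max}^2$, with $q=s/n$ and $\Lambda=2nR(\Phi)/m^2$. Since $\min(q,1/\Lambda)\ge1/(2n\eta)$, inequality \eqref{eq:single} fails with probability at most $e^{-C_1h/64}\le e^{-2h}$. This proves the claim.

\subsubsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:fourier}}
Take $\varepsilon$, $h$ and $\xt$ as in Lemma~\ref{lem:lik}. Then $H\le h\le4H$, and we choose $C_0=4C_1$. Apply \eqref{eq:sep}, in the appropriate case, to $\mathcal D=\{\xv^2-\xv_o^2:\xv\in\Cc_\varepsilon\}$, and apply Lemma~\ref{lem:lik} conditionally on $A$. The map $\Pi$ does not increase the Hilbert--Schmidt norm. Hence, when both conclusions and $\Ec_1$ hold,
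\[
\frac{4x_{\min}^2}{n}\|\xt-\xv_o\|_2^2\le\frac1n\|\xt^2-\xv_o^2\|_2^2\le Ch\left(\frac{(s+\sigma_z^2)^2}{s\,m^2L}+\eta\right).
\]
By \eqref{eq:net}, $\|\xh-\xt\|_2^2/n\le x_{\max}^2/(n^4L^2)\le Cs/(m^2L)$. The triangle inequality now gives the error bounds of both theorems. The stated probabilities follow by adding the failure probabilities of \eqref{eq:norm}, \eqref{eq:sep} and Lemma~\ref{lem:lik}, and using $s\ge m$. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:ls}}
Let $\xv_*$ be a point of $\Cc_\varepsilon$ nearest to $\xv_o$, and define
\[
M_{\xv}=\Pi(A(X^2-X_*^2)A^*),\qquad \nu=(s+\sigma_z^2)\sqrt{h/L}.
\]
On $\Ec_1$ we have $\|\Sigma_o\|_2\le C(s+\sigma_z^2)$ and $\|M_{\xv}\|_2\le2x_{\max}^2\|A\|_2^2\le Cs$. Given such an $A$, Lemma~\ref{lem:hw} with $u=2h$ shows that, except with probability $2e^{-h}$,
\begin{equation}\label{eq:lsnoise}
|\Tr(M_{\xv}(S-\Sigma_o))|\le C(\nu\|M_{\xv}\|_{\HS}+\nu^2)\quad\text{for all }\xv\in\Cc_\varepsilon.
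\end{equation}
Let $\Ec$ be the event on which $\Ec_1$ and \eqref{eq:lsnoise} hold and case (i) of \eqref{eq:sep} holds for $\mathcal D=\{\xv^2-\xv_*^2:\xv\in\Cc_\varepsilon\}$. Then
\[
\PP[\Ec^c]\le4e^{-h}+3e^{-s/3}\le C(\varepsilon+1/s).
\]

Compare the objective in \eqref{eq:ls} at $\xc$ and at $\xv_*$, and expand the square. Since $M_{\xc}$ has zero diagonal,
\[
\|M_{\xc}\|_{\HS}^2\le2\Tr(M_{\xc}(S-\Sigma_o))+2\Tr(M_{\xc}M_{\xv_o}).
\]
On $\Ec$, inequality \eqref{eq:lsnoise} and Cauchy--Schwarz give $\|M_{\xc}\|_{\HS}^2\le C(\nu^2+\|M_{\xv_o}\|_{\HS}^2)$. Each off-diagonal entry of $M_{\xv_o}$ has second moment $(s/n)\|\xv_o^2-\xv_*^2\|_2^2$. Therefore \eqref{eq:sep} yields
\[
\frac1n\E\big[\|\xc^2-\xv_*^2\|_2^2\,\mathbf 1_{\Ec}\big]\le C\left(\frac{\nu^2}{m^2s}+\frac{\|\xv_o^2-\xv_*^2\|_2^2}{n}+\frac hs\right).
\]
On $[x_{\min},x_{\max}]^n$, the distances $\|\xv^2-\xv'^2\|_2$ and $\|\xv-\xv'\|_2$ agree up to constants. By \eqref{eq:net}, $\|\xv_*-\xv_o\|_2\le\min_{\xv\in\Cc}\|\xv-\xv_o\|_2+\varepsilon x_{\max}\sqrt n$. On $\Ec^c$, the loss $\|\xc-\xv_o\|_2^2/n$ is at most $x_{\max}^2$. These facts and the triangle inequality prove the theorem. \hfill$\square$

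\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Constructing the class}
Recall $s_*$ and $\tau$ from \eqref{eq:tau}, and note that $s_*\tau\le1$. Set
\[
w=\frac{x_{\max}-x_{\min}}2,\qquad c_1=\min\left\{\frac w{40},\frac{x_{\min}^2}{8x_{\max}}\right\},\qquad \Delta=\frac{c_1s_*}{m\sqrt L},
\]
so that $\Delta\le w$ and $\Delta^2/s_*=c_1^2\tau$. Set also
\[
\lambda=\log\Big(e+\frac1{k\tau}\Big),\quad N=\lfloor s_*\rfloor,\quad t=\min\{N,\lceil k\lambda/12\rceil\},\quad J=\lfloor N/t\rfloor,\quad b=\lfloor n/N\rfloor.
\]
Then $s_*/4\le Jt\le N$ and $n/(2s_*)\le b\le2n/s_*$.

Choose disjoint sets $B_{j,a}$ of $b$ pixels each, for $1\le j\le J$ and $1\le a\le t$. Let $\Cc$ consist of the images
\[
\xv^{j,\boldsymbol v}=x_{\min}\boldsymbol 1+\Delta\sum_{a=1}^tv_a\boldsymbol 1_{B_{j,a}},\qquad 1\le j\le J,\quad\boldsymbol v\in\{0,1\}^t,
\]
and draw $\xv_o$ by choosing $(j,\boldsymbol v)$ uniformly. The squared diameter of $\Cc$ is at most
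\begin{equation}\label{eq:diam}
2tb\Delta^2\le\delta_0^2,\qquad\text{where }\delta_0=2c_1\sqrt{nt\tau}.
\end{equation}

\subsection{Verifying the DIP hypothesis}
Let $Q=\sqrt{n/k}\,[x_{\min}+w,x_{\max}]^k$, and let $P$ be a maximal $\delta_0$-separated subset of $Q$. The balls of radius $\delta_0$ centered at the points of $P$ cover $Q$. Since the unit ball of $\RR^k$ has volume at most $(2\pi e/k)^{k/2}$,
\[
|P|\ge\left(\frac{w\sqrt n}{\delta_0\sqrt{2\pi e}}\right)^k\ge\left(\frac{16}{t\tau}\right)^{k/2}.
\]
We have $t\tau\le1$, $t\le k\lambda$, $\lambda\ge1$ and $e^\lambda\le4/\min(1,k\tau)$. It follows that
\[
t\tau\le\lambda\min(1,k\tau)\le4\lambda e^{-\lambda}\le4e^{-\lambda/2}.
\]
Moreover $J\le s_*/t\le1/(t\tau)$, and $k/2-1\ge k/6$ because $k\ge3$. Therefore
\[
|P|\ge J\left(\frac{16}{t\tau}\right)^{k/6}\ge J\,(4e^{\lambda/2})^{k/6}\ge2Je^{k\lambda/12}\ge J2^t\ge|\Cc|.
\]

Assign distinct points $\boldsymbol\theta_{\xv}\in P$ to the images $\xv\in\Cc$, and set $g(\boldsymbol\theta_{\xv})=\xv$ and $g(\boldsymbol 0)=\boldsymbol 0$. This map is $1$-Lipschitz on its finite domain, by \eqref{eq:diam} and because $\|\xv\|_2\le(x_{\min}+w)\sqrt n\le\|\boldsymbol\theta_{\xv}\|_2$. Kirszbraun's theorem \cite{kirszbraun} states that every $1$-Lipschitz map from a subset of $\RR^k$ to $\RR^n$ has a $1$-Lipschitz extension to $\RR^k$. Hence Assumption~\ref{as:dip} holds.

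\subsection{Bounding the information in a block}
Fix $A$, with columns $\av_i$. Let $\Sigma_-=\Sigma(x_{\min}\boldsymbol 1)$, and define $\pi_{j,a}=\sum_{i\in B_{j,a}}\av_i^*\Sigma_-^{-1}\av_i$. Then
\begin{equation}\label{eq:lev}
\sum_{j,a}\pi_{j,a}\le\Tr(\Sigma_-^{-1}AA^*)\le m/x_{\min}^2.
\end{equation}
Let $\xv=\xv^{j,\boldsymbol v}$ with $v_a=0$, and let $\xv'$ be obtained by changing $v_a$ to $1$. The matrix
\[
E=\Sigma(\xv)^{-1/2}(\Sigma(\xv')-\Sigma(\xv))\Sigma(\xv)^{-1/2}
\]
is positive semidefinite. Since $\Sigma(\xv)\succeq\Sigma_-$, its trace is at most $2x_{\max}\Delta\,\pi_{j,a}$.

Let $\mu_i\ge0$ be the eigenvalues of $E$, and let $\PP_{\xv}$ denote the law of all $L$ looks. In either field, the formula for the Gaussian Kullback--Leibler divergence gives
\[
\mathrm{KL}(\PP_{\xv'}\,\|\,\PP_{\xv})\le L\sum_i(\mu_i-\log(1+\mu_i))\le\frac L2(\Tr E)^2.
\]
By Pinsker's inequality, the total variation distance between the two laws is at most $T_{j,a}=\sqrt L\,x_{\max}\Delta\,\pi_{j,a}$. By \eqref{eq:lev},
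\begin{equation}\label{eq:tv}
\frac1{Jt}\sum_{j,a}T_{j,a}\le\frac{4m\sqrt L\,x_{\max}\Delta}{s_*x_{\min}^2}=\frac{4c_1x_{\max}}{x_{\min}^2}\le\frac12.
\end{equation}

\subsection{Combining the results}
We finish with Assouad's argument. For any vector, its squared distances to $\xv$ and to $\xv'$ on the block $B_{j,a}$ sum to at least $b\Delta^2/2$. Integrate this inequality against the minimum of the two densities. For any estimator, the average over $\xv$ and $\xv'$ of the expected squared error on that block is then at least $b\Delta^2(1-T_{j,a})/4$. Summing over $a$, averaging over $(j,\boldsymbol v)$, and using \eqref{eq:tv}, we obtain
\begin{equation}\label{eq:bayes}
\frac1n\E\|\bar\xv-\xv_o\|_2^2\ge\frac{tb\Delta^2}{8n}\ge\frac{c_1^2t\tau}{16}.
\end{equation}

Now let $\bar\xv'$ be a point of $\Cc$ nearest to $\bar\xv$. Its loss $\|\bar\xv'-\xv_o\|_2^2/n$ satisfies \eqref{eq:bayes} in expectation, and it is at most $4c_1^2t\tau$ by \eqref{eq:diam}. This loss is therefore at least $c_1^2t\tau/32$ with probability at least $1/128$. Finally, $\|\bar\xv'-\xv_o\|_2\le2\|\bar\xv-\xv_o\|_2$ and $t\ge\min(s_*,k\lambda)/12$. \hfill$\square$

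\section{Conclusion}
The polynomial dependence on the number of pixels in \eqref{eq:old} can be removed by illuminating only about $m\sqrt L$ of them. Under the conditions of Corollary~\ref{cor:rate}, the best MSE attainable with any fixed sensing matrix has order $\rho\log(3/\rho)$, where $\rho=k/(m\sqrt L)$. The MLE attains this order up to a logarithmic factor. Our guarantees concern exact minimizers, and it remains open whether an iterative method such as that of \cite{precond} attains them for masked matrices.

\appendices
\section{Technical results}

\subsection{Proof of Lemma~\ref{lem:lik}}
Let $K=(x_{\max}/x_{\min})^2$. For $\xv\in\Cc$, the eigenvalues $\lambda_j$ of $\Sigma_o^{1/2}\Sigma(\xv)^{-1}\Sigma_o^{1/2}$ lie in $[1/K,K]$. Put $z(\xv)=(\sum_j(\lambda_j-1)^2)^{1/2}$. We have the identity
\[
f(\xv)-f(\xv_o)=\sum_j(\lambda_j-1-\log\lambda_j)+\Tr\big((\Sigma(\xv)^{-1}-\Sigma_o^{-1})(S-\Sigma_o)\big).
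\]
By Taylor's theorem, the sum is at least $z(\xv)^2/(2K^2)$. Apply Lemma~\ref{lem:hw} with $u=2h$ at each point of $\Cc_\varepsilon$. Except with probability $2e^{-h}$, the trace has absolute value at most $C(z(\xv)\sqrt{h/L}+h/L)$ throughout $\Cc_\varepsilon$. Consequently,
\begin{equation}\label{eq:curv}
f(\xv)-f(\xv_o)\ge cz(\xv)^2-Ch/L\quad\text{for all }\xv\in\Cc_\varepsilon.
\end{equation}
The same lemma with $M=\Sigma_o^{-1}$ and $u=h$ gives $\Tr(\Sigma_o^{-1}S)\le C(m+h)$, except with probability $2e^{-h}$. Assume that both events hold.

Let $\zeta=2\varepsilon x_{\max}\sqrt n/x_{\min}$, so that $\zeta\le C/(nL)$. By \eqref{eq:net}, $|\log\widetilde x_i^2-\log\widehat x_i^2|\le\zeta$ for all $i$. Hence $e^{-\zeta}\Sigma(\xh)\preceq\Sigma(\xt)\preceq e^{\zeta}\Sigma(\xh)$, and
\[
f(\xt)-f(\xh)\le m\zeta+(e^\zeta-1)K\Tr(\Sigma_o^{-1}S)\le C(m+h)\zeta\le Ch/L.
\]
Since $f(\xh)\le f(\xv_o)$, inequality \eqref{eq:curv} gives $z(\xt)^2\le Ch/L$.

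The eigenvalues of $\Sigma_o^{-1/2}(\Sigma(\xt)-\Sigma_o)\Sigma_o^{-1/2}$ are $1/\lambda_j-1$, with $\lambda_j$ computed at $\xt$. Therefore $\|\Sigma(\xt)-\Sigma_o\|_{\HS}\le K\|\Sigma_o\|_2\,z(\xt)$. The lemma follows from $\|\Sigma_o\|_2\le x_{\max}^2\|A\|_2^2+\sigma_z^2$. \hfill$\square$

\subsection{A Laplace transform bound}
The remaining two lemmas use the following consequence of the Gaussian logarithmic Sobolev inequality. Its proof is the standard Herbst argument \cite[Chapter 5]{ledoux}.

\begin{lemma}\label{lem:laplace}
Let $\varphi\ge0$ be an $\alpha$-Lipschitz function of a standard Gaussian vector, with $\alpha>0$, and let $0\le\mu\le\E\varphi^2$. For every $\theta>0$,
\[
\E e^{-\theta\varphi^2}\le\exp\left(-\frac{\theta\mu}{1+2\theta\alpha^2}\right).
\]
In particular, $\PP[\varphi^2\le\mu/4]\le e^{-\mu/(8\alpha^2)}$.
\end{lemma}

\begin{proof}
The logarithmic Sobolev inequality states that $\E[F^2\log F^2]-\E F^2\log\E F^2\le2\E\|\nabla F\|_2^2$ for Lipschitz $F$. Take $F=e^{-\theta\varphi^2/2}$, and write $\psi(\theta)=-\log\E e^{-\theta\varphi^2}$. Dividing by $\E F^2$ gives $\psi-\theta\psi'\le2\theta^2\alpha^2\psi'$. Thus $(\theta^{-1}+2\alpha^2)\psi(\theta)$ is nondecreasing. Its limit at zero is $\E\varphi^2$, which proves the first claim. The second follows from Markov's inequality with $\theta=1/(2\alpha^2)$.
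\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}
We may assume that $\|\dv\|_2=1$. Let $p=\lfloor m/2\rfloor\ge m/3$, and let $G_1$ and $G_2$ consist of the first $p$ and the next $p$ rows of $G$. The matrix $G_1DG_2^\top$ is an off-diagonal block of $GDG^\top$. With $Z=\|G_1DG_2^\top\|_{\HS}$, we therefore have $\mathcal B(\dv)\subset\{Z^2\le p^2/64\}$.

\emph{Part (a).} Put $\kappa=\|\dv\|_\infty^{-2}$ and $\lambda=\frac16\min(1,\kappa/p)$. Let $\sigma_1,\dots,\sigma_p$ be the singular values of $G_1D$, and define $\varphi\ge0$ by $\varphi^2=\sum_j\min(\sigma_j^2,1/\lambda)$. Integrating over $G_2$ and using $\log(1+u)\ge\frac12\min(u,1)$, we get
\[
\E[e^{-\lambda Z^2/2}\mid G_1]=\prod_j(1+\lambda\sigma_j^2)^{-p/2}\le e^{-p\lambda\varphi^2/4}.
\]
The ordered vector of singular values is a $1$-Lipschitz function of a matrix in the Hilbert--Schmidt norm \cite{mirsky}. Hence $\varphi$ is $\kappa^{-1/2}$-Lipschitz in $G_1$. Using $\min(u,1/\lambda)\ge u-\lambda u^2$ and $\sum_id_i^4\le1/\kappa$, we find
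\[
\E\varphi^2\ge\E\|G_1D\|_{\HS}^2-\lambda\E\|G_1D^2G_1^\top\|_{\HS}^2
=p-\lambda\Big(p+p(p+1)\sum_id_i^4\Big)\ge\frac p2.
\]
Apply Lemma~\ref{lem:laplace} with $\theta=p\lambda/4$, for which $2\theta/\kappa\le1$. This gives $\E e^{-\lambda Z^2/2}\le e^{-\lambda p^2/16}$. By Markov's inequality,
\[
\PP[Z^2\le p^2/16]\le e^{-\lambda p^2/32}=e^{-p\min(p,\kappa)/192}.
\]

\emph{Part (b).} Let $r=\lfloor p/(64\log n)\rfloor$. If $r=0$, then $m\le C\log n$. Since $\kappa\ge1$, part (a) gives the claim with $\Ec_0$ equal to the whole space.

Suppose that $r\ge1$. Let $\Ec_0$ be the event that every $p\times r$ submatrix of $G_1$ and of $G_2$ has all its singular values in $[\sqrt p/2,3\sqrt p/2]$. Since $r\le p/16$, Lemma~\ref{lem:sv} with $t=\sqrt p/4$ gives
\[
\PP[\Ec_0^c]\le4n^re^{-p/32}\le4e^{-p/64}.
\]
Let $I$ index the $r$ largest values of $|d_i|$, and write $\dv=\dv_I+\dv'$, with $\dv_I$ supported on $I$ and $\dv'$ on its complement. Condition on $G_1$ and on the columns of $G_2$ indexed by $I$. We may assume that these satisfy the singular value bounds above, since otherwise $\Ec_0$ fails. Taking the expectation over the remaining columns of $G_2$ gives
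\[
\E Z^2=\|G_1D_IG_2^\top\|_{\HS}^2+p\|G_1D'\|_{\HS}^2\ge\frac{p^2}{16}\|\dv_I\|_2^2+\frac{p^2}4\|\dv'\|_2^2\ge\frac{p^2}{16}.
\]
As a function of those columns, $Z$ is $\|G_1D'\|_2$-Lipschitz. Let $\gv_i$ be the columns of $G_1$. The weights $d_i^2$ with $i\notin I$ are at most $1/r$ and sum to at most one. Thus, for every unit vector $\uv$,
\[
\|D'G_1^\top\uv\|_2^2=\sum_{i\notin I}d_i^2\langle\gv_i,\uv\rangle^2\le\frac1r\max_{|I'|=r}\sum_{i\in I'}\langle\gv_i,\uv\rangle^2\le\frac{9p}{4r}.
\]
Lemma~\ref{lem:laplace} now bounds the conditional probability of $\{Z^2\le p^2/64\}$ by $e^{-pr/288}$. Since $r\ge p/(128\log n)$, the claim follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:mask}}
We pass to characteristic functions, as in the small-ball method of Esseen and Hal\'asz (see \cite{rv08}). Let $W=\sum_i\xi_id_iV_i$ and $\lambda=\min\{1,1/(q\Lambda)\}$. Let $\gv$ be a standard Gaussian vector in the ambient space, independent of the $\xi_i$, and set $t_i=\sqrt\lambda\,d_i\langle\gv,V_i\rangle$. Then
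\[
\E e^{-\lambda\|W\|^2/2}=\E e^{\mathrm i\sqrt\lambda\langle\gv,W\rangle}=\E_{\gv}\prod_i(1-q+qe^{\mathrm it_i}).
\]
Because $q\le1/2$,
\[
|1-q+qe^{\mathrm it}|^2=1-4q(1-q)\sin^2(t/2)\le e^{-2q\sin^2(t/2)}.
\]
Hence $\E e^{-\lambda\|W\|^2/2}\le\E e^{-q\varphi^2}$, where $\varphi=(\sum_i\sin^2(t_i/2))^{1/2}$.

By duality, the hypothesis gives $\sum_i\langle V,V_i\rangle^2\le\Lambda\|V\|^2$ for every vector $V$. It follows that $\varphi$ is $\alpha$-Lipschitz in $\gv$ with $\alpha^2=\lambda\Lambda/4$. Since $\lambda d_i^2\le1$,
\[
\E\varphi^2=\frac12\sum_i(1-e^{-\lambda d_i^2/2})\ge\frac{\lambda\|\dv\|_2^2}8.
\]
As $2q\alpha^2\le1$, Lemma~\ref{lem:laplace} gives $\E e^{-\lambda\|W\|^2/2}\le e^{-q\lambda\|\dv\|_2^2/16}$. Markov's inequality then yields
\[
\PP\big[\|W\|^2\le q\|\dv\|_2^2/16\big]\le e^{-q\lambda\|\dv\|_2^2/32},
\]
and $q\lambda=\min(q,1/\Lambda)$. \hfill$\square$

\subsection{Existence of apertures with low redundancy}\label{app:aperture}
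Let $m\le n/2$, and keep each of the $n$ frequencies independently with probability $2m/n$. By Chebyshev's inequality, at least $m$ frequencies are kept with probability at least $1/2$.

For $\gamma\ne0$, the graph that joins each $\omega$ to $\omega+\gamma$ has maximum degree at most two, so its edges split into three matchings. In each matching, the number of edges with both ends kept is binomial with mean at most $2m^2/n$. Put $u=12m^2/n+\log_2(12n)$. By the Chernoff bound, this number exceeds $u$ with probability at most $2^{-u}\le1/(12n)$.

There are fewer than $3n$ matchings, so with probability at least $1/4$ at least $m$ frequencies are kept and no count exceeds $u$. Let $\Omega$ consist of any $m$ of the kept frequencies. Each edge accounts for at most two ordered pairs in \eqref{eq:red}, so $R(\Phi)\le6u\le C(m^2/n+\log n)$. \hfill$\square$

\end{document}
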